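\documentclass[12pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Mp}{M^{*p}}

\title{Demand Privacy with a Large Known Library Costs $R/K$ Files of Memory at Every Coded Caching Corner Rate $R<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much cache memory demand privacy costs in coded caching with $N$ files and $K$ non-colluding users. Privacy must hold even against a user who knows the whole library, and the server may use private randomness. For fixed $K$ and every Maddah-Ali--Niesen corner rate $R=(K-t)/(t+1)$ below one, we prove that the least extra memory tends to $R/K$ files as $N\to\infty$. We also find the limit on an interval of rates next to each of these corners. The converse holds for arbitrary, possibly nonlinear, codes. At these corners the matching scheme has $t+1$ times less overhead than the privacy key scheme. Finally, for all $N,K\geq2$, we show that the cut-set rate $1-M/N$ is achievable with cache size $M$ if and only if $M\geq NK/(K+1)$. This threshold is the same when users collude.
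\end{abstract}

\section{Introduction}
In the coded caching scheme of Maddah-Ali and Niesen~\cite{MN}, a server holds $N$ files and each of $K$ users caches $M=Nt/K$ of them, for an integer $t$. A broadcast of $R_t=(K-t)/(t+1)$ files then meets any demands. A user decodes by cancelling packets meant for the others, and so learns what they asked for. Kamath~\cite{Kamath} and Wan and Caire~\cite{WC} showed how to close this leak by hiding the real users among $NK$ virtual ones. Their work raises the question of what privacy really costs.

Two privacy conditions are in use. In the weaker one, the files are uniformly random and a user knows only his own observations. In the stronger one, he may also know all the files. The latter is the natural requirement for popular content, and it makes privacy independent of the distribution of the library. Kamath defines the problem with the weaker condition, but proves the stronger one for her scheme~\cite[proof of Lemma~1]{Kamath}. Yan and Tuninetti~\cite{YT} adopt the stronger condition and also allow collusion.

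Under either condition, the optimal rate is known within a constant factor~\cite{YT,GRKDK}. Under the weaker one it is known exactly for two users~\cite{KRD,GRKDK}, and for small caches when $N\leq K$~\cite{Lu}. Recently, Xu et al.~\cite{Xu} found the last two segments of that trade-off for all $N,K\geq3$. Under the stronger condition, the privacy key scheme~\cite{YT} achieves $R_t$ with $1-t/K$ files of extra memory, and~\cite{Gholami} generalizes it using private information retrieval. To our knowledge, no earlier converse identifies the least extra memory for a large library at any $0<t<K$.

In this paper we work under the stronger condition, with non-colluding users and private server randomness. For $K/2\leq t\leq K$ and $N\geq K^2/2+1$, we show that the least memory with which any private code achieves $R_t$ is
\begin{align*}
\frac{Nt}{K}+\frac{R_t}{K}\left(1-O\left(\frac{K\log K}{N}\right)\right).
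\end{align*}
The first term is the exact optimum without privacy~\cite{YMA}. Thus, in the limit, the $K$ users together must store as much extra data as one broadcast contains. We obtain a similar formula on an interval next to each of these corners (Corollary~\ref{cor}). For every $N,K\geq2$, we also find exactly when the cut-set bound is achievable (Theorem~\ref{thm:exact}). The threshold equals the non-private threshold for $K+1$ users.

Our scheme uses keys that are sums over the library, as in~\cite{YT}. It also uses secret changes of basis and perturbations by commonly cached packets, as in~\cite{Xu}; related devices appear in~\cite{WC}. The new point is that one key holder per multicast packet suffices, in place of $t+1$, provided every file enters the broadcast with full rank. Our converse builds on the telescoping argument behind~\cite[Theorem~4]{YMA}. We add one broadcast to that argument, and we use privacy to show that it shares information with each cache even after most files are revealed.

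Section~\ref{sec:model} sets up the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:disc} gives comparisons and lists what remains open.

\section{Problem formulation and definitions}\label{sec:model}
Let $N,K\geq2$ and write $[K]=\{1,\ldots,K\}$. The files $W_1,\ldots,W_N$ are independent uniform strings of $F$ bits. We write $W_J=(W_n)_{n\in J}$ and $\overline W=W_{[N]}$. The server has private randomness $P$ of any finite size. The demand vector $\overline D=(D_1,\ldots,D_K)$ is uniform on $[N]^K$, and $\overline W$, $P$, $\overline D$ are independent.

The cache $Z_k$ of user $k$ is a function of $(\overline W,P)$ with at most $MF$ bits. For demand vector $d$, the broadcast $X_d$ is a function of $(\overline W,P)$ with at most $RF$ bits. All keys and headers count towards these sizes, as in~\cite{Lu,Xu}. (In~\cite{Kamath}, the randomness consists of independent user keys, which are not charged to the cache.) For every $k\in[K]$ we require
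\begin{align}
H(W_{d_k}\mid Z_k,X_d)&=0\quad\text{for all }d,\label{eq:dec}\\
I\big((D_j)_{j\neq k};Z_k,X_{\overline D},D_k,\overline W\big)&=0.\label{eq:priv}
\end{align}
Condition~\eqref{eq:priv} says that the law of $(Z_k,X_d,\overline W)$ depends on $d$ only through $d_k$. A scheme is \emph{private against collusion} if, for every nonempty $C\subseteq[K]$, the law of $((Z_k)_{k\in C},X_d,\overline W)$ depends only on $(d_k)_{k\in C}$. For $K=2$ the two notions coincide.

A pair $(M,R)$ is \emph{achievable} if, for each $\eta>0$, some scheme with sizes $(M+\eta,R+\eta)$ satisfies~\eqref{eq:dec} and~\eqref{eq:priv}. Achievable pairs form a closed set, which is convex by memory sharing. Let $\Mp(R)$ be the least $M$ for which $(M,R)$ is achievable. Let $M^*(R)$ be the same quantity without~\eqref{eq:priv}.

\begin{definition}\label{def}
Put $R_t=(K-t)/(t+1)$ for $0\leq t\leq K$. Given $0\leq R<K$, define $t\in[K]$, $\theta\in(0,1]$ and $\mu$ by
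\begin{align}
R=\theta R_t+(1-\theta)R_{t-1},\qquad \mu=\frac{t-1+\theta}{K}.\label{eq:param}
\end{align}
Let $\cI$ be the set of rates $R<1$ with $R\leq\theta$, that is,
\begin{align*}
\cI=\bigcup_{t=\lceil K/2\rceil}^{K}\left[R_t,\ \frac{R_{t-1}}{1+R_{t-1}-R_t}\right].
\end{align*}
\end{definition}

Note that $R<1$ implies $t\geq K/2$. It is known that
\begin{align}
M^*(R)=N\mu\qquad\text{for }R<1\text{ and }N\geq K^2/2+1.\label{eq:np}
\end{align}
The upper bound, and the lower bound for $t=K$, are in~\cite{MN}. For $t<K$, put $a=\lfloor(N-1)/(K-t)\rfloor$ and $b=N-a(K-t)$. Then~\cite[Theorem~4]{YMA} gives $M^*(R)\geq N\mu$ whenever $b+a(K-2t-1)/2\leq0$. This holds here because $b\leq K-t$ and $a\geq2(K-t)$.

\section{Main results}\label{sec:results}
For two users, rate $1/2$ needs memory $N/2$ without privacy, and the privacy key scheme uses $N/2+1/2$. The following example halves the overhead.

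\begin{example}\label{ex}
Let $K=2$, and split each file into two packets over a field with an element $\lambda\notin\{0,-1\}$. For each file $n$, the server secretly draws a uniform basis $(a_n,b_n)$ of the linear combinations of its packets. User~1 stores a packet spanning the line $\langle a_n\rangle$, and user~2 stores one spanning $\langle b_n\rangle$. Each user is told only the line. User~2 also stores the key $\sum_na_n$, with each term reduced modulo $\langle b_n\rangle$. The server sends
\begin{align*}
b_{d_1}+a_{d_2}+\lambda\sum_{n}a_n,
\end{align*}
together with its coefficients in the original packets. Both users can decode.

User~1 sees, for each $n\neq d_1$, a uniform nonzero coefficient vector on $\langle a_n\rangle$. For $n=d_1$ he sees a uniform vector off that line. User~2 sees, for each $n$, a uniform element of the coset $(\lambda+1_{\{n=d_2\}})a_n+\langle b_n\rangle$, and he already knows this coset. So neither user learns the other's demand, whatever the files are. Exchanging the users' roles on half of each file achieves $(N/2+1/4,\,1/2)$.
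\end{example}

The general scheme gives the following.

\begin{theorem}\label{thm:ach}
For all $N,K\geq2$:
\begin{enumerate}
\item If $R\in\cI$, then $\Mp(R)\leq N\mu+\theta R_t/K$.
\item For integers $0\leq t\leq(K-1)/2$, we have $\Mp(R_t)\leq Nt/K+1-2t/K$.
\end{enumerate}
\end{theorem}

For a large library, no code does appreciably better than part~1).

\begin{theorem}\label{thm:conv}
If $N\geq K^2/2+1$ and $0\leq R<1$, then
\begin{align*}
\Mp(R)\geq N\mu+\frac{\theta R_t-\delta R}{K},\qquad
\delta:=\frac{1+\ln K}{\lfloor2(N-1)/(K+1)\rfloor}.
\end{align*}
\end{theorem}

Together with~\eqref{eq:np}, these two theorems give the cost of privacy.

\begin{corollary}\label{cor}
For fixed $K\geq2$ and $R\in\cI$,
\begin{align*}
\lim_{N\to\infty}\big(\Mp(R)-M^*(R)\big)=\frac{\theta R_t}{K}.
\end{align*}
In particular, the limit is $R_t/K$ at every corner rate $R_t<1$.
\end{corollary}

So the constant $1/4$ in Example~\ref{ex} is optimal as $N\to\infty$. At the smallest rates we obtain the trade-off with no error term.

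\begin{theorem}\label{thm:exact}
Let $N,K\geq2$ and $0\leq R\leq1$.
\begin{enumerate}
\item $\Mp(R)=N(1-R)$ if and only if $R\leq1/(K+1)$. The same holds when privacy against collusion is required.
\item If $N\geq(K+2)/2$, then
\begin{align*}
\Mp(R)=N(1-R)+R-\frac1{K+1}\qquad\text{for }\ \frac1{K+1}\leq R\leq\frac{N+K-1}{(K+1)(N+K-2)}.
\end{align*}
\end{enumerate}
\end{theorem}

\section{Proofs of the results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:ach}}
We first give a way to make a linear scheme private. Split each file into $F_0$ packets, which are long vectors over a finite field $\FF$ of characteristic two. A vector $w\in\cW:=\FF^{F_0}$ specifies a combination $w(W_n)$ of the packets of file $n$. A \emph{base scheme} consists of subspaces $\cZ_k\subseteq\cW$, finite sets $\cC_k\subseteq\cW$, a vector space $\cY$, and linear maps $E_{n,d}:\cY\to\cW$. They are used as follows.
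\begin{itemize}
\item User $k$ stores $w(W_n)$ for every $n$ and every $w$ in a basis of $\cZ_k$.
\item He also stores the \emph{key} $\sum_nc(W_n)$ for each $c\in\cC_k$.
\item The server sends $\sum_n(E_{n,d}\,y)(W_n)$ for every $y$ in a basis of $\cY$.
\end{itemize}
Thus $M=\max_k(N\dim\cZ_k+|\cC_k|)/F_0$ and $R=\dim\cY/F_0$.

\begin{lemma}\label{lem:priv}
Suppose that every user of a base scheme can decode linearly. Suppose also that, for every $k$ and all $d,d'$ with $d_k=d'_k$, there are $g\in GL(\cY)$ and $h_1,\ldots,h_N\in GL(\cW)$ such that, for all $n$ and all $c\in\cC_k$,
\begin{align}
h_nE_{n,d}=E_{n,d'}\,g,\qquad h_n\cZ_k=\cZ_k,\qquad h_nc\equiv c\pmod{\cZ_k}.\label{eq:crit}
\end{align}
Then its pair $(M,R)$ is achievable.
\end{lemma}

\begin{IEEEproof}
The server draws independent uniform $G_1,\ldots,G_N\in GL(\cW)$ and $Q\in GL(\cY)$. User $k$ stores $w(W_n)$ for $w$ in the reduced echelon basis of $G_n\cZ_k$. His keys are $\sum_n[G_nc](W_n)$, where $[G_nc]$ is the lexicographically first element of the coset $G_nc+G_n\cZ_k$. The broadcast uses $G_nE_{n,d}Q$ in place of $E_{n,d}$. All coefficients of user $k$'s cache and of the broadcast are determined by
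\begin{align*}
\Omega_k=\big(G_n\cZ_k,\ ([G_nc])_{c\in\cC_k},\ G_nE_{n,d}Q\big)_{n\in[N]}.
\end{align*}
The server appends each $\Omega_k$, encrypted with a one-time pad stored only in cache $k$. The lengths of these headers and pads do not grow with $F$. The changes of basis preserve decodability, so user $k$ decodes using $\Omega_k$.

The pair $(Z_k,X_d)$ is a fixed function of $\overline W$, of $\Omega_k$, and of uniform strings independent of both. Moreover, $\Omega_k$ is independent of $\overline W$. It therefore suffices to show that $\Omega_k$ has the same law under $d$ and $d'$. The substitution $G'_n=G_nh_n^{-1}$, $Q'=gQ$ preserves the uniform distribution. By~\eqref{eq:crit}, the value of $\Omega_k$ for $(d',G',Q')$ equals its value for $(d,G,Q)$.
\end{IEEEproof}

The maps $h_n$ will come from the following fact, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:ext}
Let $\cZ\subseteq\cW$ be a subspace. Let $E,E':\cY\to\cW$ be linear maps with the same kernel and the same preimage of $\cZ$. Then there is $h\in GL(\cW)$ with $hE=E'$ and $h\cZ=\cZ$. On a given complement of $E\cY+\cZ$, one may prescribe $h$ to be any isomorphism onto a complement of $E'\cY+\cZ$.
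\end{lemma}

\noindent\underline{\emph{Packets and labels}}

Give each of the $F_0$ packet indices a label $T\subseteq[K]$, using each $T$ exactly $s_{|T|}$ times. We identify packet indices with the standard basis of $\cW$. Let $\cZ_k$ be spanned by the packets whose label contains $k$. Let $\cX$ be a set of multicast indices $x$ with labels $S(x)$, in which each nonempty $S\subseteq[K]$ is used $s_{|S|-1}$ times.

We shall choose $\cX'\subseteq\cX$ and an \emph{injective} map $\gamma$ from $\cX'$ to the packets. The label of $\gamma(x)$ will be either $S(x)$ or $S(x)\setminus\{k\}$ for some $k\in S(x)$. In the second case we call $k$ the \emph{holder} of $x$.

\noindent\underline{Case 1: $R\in\cI$.} By closedness we may assume that $\theta$ is rational. Use only $s_{t-1}$ and $s_t$, with $\binom Kts_t=\theta F_0$ and with $s_t$ divisible by $t+1$. Then $\dim\cZ_k=\mu F_0$ and
\begin{align*}
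|\cX|=\binom Kt\left(s_{t-1}+\frac{K-t}{t+1}s_t\right)=RF_0.
\end{align*}
Take $\cX'=\cX$. Indices with $|S(x)|=t$ have no holder. For each $S$ of size $t+1$, the $s_t$ indices labelled $S$ are shared equally among the members of $S$ as holders. An injective $\gamma$ exists if each label of size $t$ has enough packets, that is, if
\begin{align*}
s_{t-1}+(K-t)\frac{s_t}{t+1}\leq s_t.
\end{align*}
This is exactly the condition $R\leq\theta$. Each user holds $\binom K{t+1}s_t/K=\theta R_tF_0/K$ indices.

\noindent\underline{Case 2: $R=R_t$ with $t\leq(K-1)/2$.} Use only $s_t$, divisible by $K-t$. For each $S$ of size $t+1$, let each member of $S$ hold $s_t/(K-t)$ of the indices labelled $S$. This is possible because $t+1\leq K-t$. Let $\cX'$ be the set of held indices. Then $\gamma$ can be chosen to be a bijection onto the packets.

\noindent\underline{\emph{The base scheme}}

For each $k$, choose a bijection $a_k$ from $\{x\in\cX:k\in S(x)\}$ onto the packets outside $\cZ_k$, such that $a_k(x)$ has label $S(x)\setminus\{k\}$. Since $\gamma$ is injective, we can arrange that
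\begin{align}
a_k(x)=\gamma(x)\quad\text{whenever $k$ holds $x$}.\label{eq:match}
\end{align}
Let $A_{n,d}\,x$ be the sum of $a_j(x)$ over all $j\in S(x)$ with $d_j=n$. Let $\cY$ have basis $\cX'$, and put
\begin{align*}
E_{n,d}\,x=A_{n,d}\,x+\lambda\gamma(x),\qquad \cC_k=\{\gamma(x):k\text{ holds }x\}.
\end{align*}
If $k\in S(x)$, user $k$ knows $\sum_n\gamma(x)(W_n)$, either from cached packets or as a key. He also knows the terms meant for the other members of $S(x)$. So he recovers packet $a_k(x)$ of his file. In Case~1 this yields all his missing packets.

For any $\cX''\subseteq\cX'$, the submatrix of $E_{n,d}$ with columns $\cX''$ and rows $\gamma(\cX'')$ is $\lambda I$ plus a matrix independent of $\lambda$. It is singular for at most $|\cX''|$ values of $\lambda$. In a large enough field we can therefore fix $\lambda\notin\{0,-1\}$ making all these submatrices invertible. In particular, every $E_{n,d}$ is injective.

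\noindent\underline{\emph{Verification of~\eqref{eq:crit}}}

Fix $k$ and $d,d'$ with $d_k=d'_k=m$. Let $\cD\subseteq\cY$ be spanned by the $x\in\cX'$ with $k\in S(x)$. Let $\cD_0\subseteq\cD$ be spanned by those among them that $k$ does not hold.

We start with file $m$. Let $e,e':\cY\to\cW/\cZ_k$ be induced by $E_{m,d}$ and $E_{m,d'}$. By~\eqref{eq:match}, both maps send a basis vector $x$ of $\cD$ to $(1+\lambda)a_k(x)$ if $k$ holds $x$, and to $a_k(x)$ otherwise. So they agree on $\cD$ and are injective there. Both are surjective: in Case~1 already on $\cD$, and in Case~2 because $E_{m,d}$ and $E_{m,d'}$ are bijections.

Choose complements $\mathcal B$ of $\ker e$ and $\mathcal B'$ of $\ker e'$, both containing $\cD$. Define $g$ as $(e'|_{\mathcal B'})^{-1}e$ on $\mathcal B$, and as any isomorphism onto $\ker e'$ on $\ker e$. Then $e'g=e$, and $g$ is the identity on $\cD$. Lemma~\ref{lem:ext}, applied to $E_{m,d}$ and $E_{m,d'}g$, gives $h_m$. Since $e'g=e$ is surjective, $h_m$ induces the identity on $\cW/\cZ_k$. This proves~\eqref{eq:crit} for $n=m$.

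Now let $n\neq m$. Then $E_{n,d}\cD_0\subseteq\cZ_k$. For each basis vector $x\notin\cD_0$, the packet $\gamma(x)$ lies outside $\cZ_k$. By the choice of $\lambda$, the images of these basis vectors are independent modulo $\cZ_k$. Hence the preimage of $\cZ_k$ under $E_{n,d}$ is exactly $\cD_0$. The same holds for $E_{n,d'}$, and so for $E_{n,d'}g$. Lemma~\ref{lem:ext} gives $h_n$. If $k$ holds $x$, then $gx=x$, and both $E_{n,d}\,x$ and $E_{n,d'}x$ equal $\lambda\gamma(x)$ modulo $\cZ_k$. Therefore $h_n\gamma(x)\equiv\gamma(x)$, which completes~\eqref{eq:crit}. Part~1) now follows from Lemma~\ref{lem:priv}.

\noindent\underline{\emph{Proof of part 2)}}

Randomize the base scheme as in the proof of Lemma~\ref{lem:priv}. It remains to serve the indices $x\notin\cX'$. For each of them, draw independent uniform $r_{n,x}\in\cW$ for $n\in[N]$. Give every user $k\in S(x)$ the key $\sum_n[G_nr_{n,x}](W_n)$, with representatives taken modulo $G_n\cZ_k$, and send
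\begin{align*}
\sum_n\big(G_n(A_{n,d}\,x+r_{n,x})\big)(W_n).
\end{align*}
Add the new coefficients of cache $k$ and of the broadcast to $\Omega_k$. All users can now decode.

Extend the substitution in that proof by $r'_{n,x}=h_n(r_{n,x}+A_{n,d}\,x)-A_{n,d'}x$. This preserves uniformity and the broadcast coefficients. It also preserves user $k$'s keys, because $h_nA_{n,d}\,x\equiv A_{n,d'}x\pmod{\cZ_k}$ when $k\in S(x)$. Indeed, both sides are congruent to $a_k(x)$ if $n=m$, and to $0$ otherwise. So the scheme is private. The total number of keys is
\begin{align*}
F_0+(t+1)(R_t-1)F_0=(K-2t)F_0,
\end{align*}
and the users store equal shares. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:conv}}
Fix any scheme with sizes $(M,R)$ satisfying~\eqref{eq:dec} and~\eqref{eq:priv}. Relabelling its users and files gives another such scheme. From now on, every entropy is divided by $F$ and averaged over all relabellings. This preserves linear information inequalities. Put
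\begin{align*}
\sigma=I(Z_k;W_n),\qquad\kappa=M-N\sigma,\qquad\varepsilon=R-1+\sigma.
\end{align*}
These numbers do not depend on $k$ or $n$.

By~\eqref{eq:priv} for users 1 and 2, the law of $(X_d,\overline W)$ depends only on $d_1$, and also only on $d_2$. Hence
\begin{align}
\text{the law of $(X_d,\overline W)$ does not depend on $d$.}\label{eq:law}
\end{align}
This is the only consequence of privacy that we use.

\begin{lemma}\label{lem:basic}
Let $J\subseteq[N]$ have size $N-j$. For all $k$ and $d$,
\begin{align}
H(Z_k\mid W_J)&\leq j\sigma+\kappa,\label{eq:a}\\
H(X_d\mid Z_k,W_{d_k})&\leq\varepsilon,\label{eq:b}\\
H(Z_k\mid X_d,W_J)&\leq(j+1)\sigma+\kappa-1+\frac R{j+1}\qquad\text{if }d_k\in J.\label{eq:c}
\end{align}
In particular, $\kappa\geq0$ and $\varepsilon\geq0$.
\end{lemma}

\begin{IEEEproof}
The files are independent, so $I(Z_k;W_J)\geq|J|\sigma$. This gives~\eqref{eq:a}. By~\eqref{eq:dec},
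\begin{align*}
R\geq H(X_d\mid Z_k)=1-\sigma+H(X_d\mid Z_k,W_{d_k}),
\end{align*}
which is~\eqref{eq:b}.

For~\eqref{eq:c}, let $J'=J\setminus\{d_k\}$. By~\eqref{eq:law} and the averaging, $I(X_d;W_n\mid W_{J'})$ is the same for all $j+1$ indices $n\notin J'$, whether they are demanded or not. By independence of the files, these terms sum to at most $H(X_d)\leq R$. So $H(W_{d_k}\mid X_d,W_{J'})\geq1-R/(j+1)$. By~\eqref{eq:dec},
\begin{align*}
H(Z_k\mid X_d,W_J)=H(Z_k\mid X_d,W_{J'})-H(W_{d_k}\mid X_d,W_{J'}).
\end{align*}
Bounding the first term on the right by~\eqref{eq:a} proves~\eqref{eq:c}.
\end{IEEEproof}

Fix $t$ with $K/2\leq t\leq K$ and put $L=K-t$. For this $t$, we regard $\theta$ and $\mu$ in~\eqref{eq:param} as affine functions of $R$ on the whole real line. Let $\alpha\geq1$ be an integer with $L\alpha\leq N-1$. Choose disjoint blocks $B_1,\ldots,B_L$ of $\alpha$ files each, none containing file~1. For $0\leq p\leq L$, let $V_p$ consist of all files outside $B_{p+1}\cup\cdots\cup B_L$.

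For $j\in[t]$, let $Y_j$ be a collection of $\alpha$ broadcasts. In the $i$-th of them, user $j+p$ demands the $i$-th file of $B_p$ for each $p\in[L]$, and every other user demands file~1. Let $X^{(0)}$ be the broadcast in which all users demand file~1. All broadcasts are evaluated on the same $(\overline W,P)$. Put $U_j=(Y_j,\ldots,Y_t,X^{(0)})$ and $U_{t+1}=X^{(0)}$, and define
\begin{align*}
\Phi_p=\sum_{j=1}^tH(Z_{j+p},U_j\mid V_p),\qquad0\leq p\leq L.
\end{align*}

User $j$ demands file~1 in each of the $(t-j+1)\alpha+1$ broadcasts in $U_j$, and this file belongs to $V_0$. So~\eqref{eq:a} and~\eqref{eq:b} give
\begin{align}
\Phi_0\leq t(L\alpha\sigma+\kappa)+\left(\alpha\binom{t+1}2+t\right)\varepsilon.\label{eq:start}
\end{align}
For $p\in[L]$, user $j+p$ decodes all of $B_p$ from $Y_j$. Also, $U_{j+1}$ is part of $U_j$. Therefore
\begin{align*}
t\alpha+\Phi_p&=\sum_{j=1}^tH(Z_{j+p},U_j\mid V_{p-1})\\
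&\leq\sum_{j=1}^tH(U_j\mid V_{p-1})+\sum_{j=1}^tH(Z_{j+p}\mid U_{j+1},V_{p-1})\\
&\leq\Phi_{p-1}+H(Z_{t+p}\mid X^{(0)},V_{p-1}).
\end{align*}
The last step shifts the index in the second sum and adds $H(Z_p\mid U_1,V_{p-1})\geq0$.

Now sum over $p$, and use $\Phi_L\geq0$, \eqref{eq:start} and~\eqref{eq:c}. Since $V_{p-1}$ omits $(L-p+1)\alpha$ files, we get
\begin{align}
tL\alpha\leq t(L\alpha\sigma+\kappa)+\left(\alpha\binom{t+1}2+t\right)\varepsilon
+\sum_{p=1}^L\left((p\alpha+1)\sigma+\kappa-1+\frac R{p\alpha+1}\right).\label{eq:sum}
\end{align}
To simplify this, we use $\binom{t+1}2+tL+\binom{L+1}2=\binom{K+1}2$ and the identities
\begin{align*}
\binom{K+1}2\mu=\binom{t+1}2(1-R)+tL,\qquad K(1-\mu)-tR=\theta R_t.
\end{align*}
Both identities are affine in $R$, and both hold at $R=R_t$ and at $R=R_{t-1}$. Substituting $\varepsilon=R-1+\sigma$ in~\eqref{eq:sum} and dividing by $K$ gives
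\begin{align}
\kappa+\left(\frac{\alpha(K+1)}2+1\right)(\sigma-\mu)\geq\frac1K\left(\theta R_t-R\sum_{p=1}^L\frac1{p\alpha+1}\right).\label{eq:key}
\end{align}

The coefficient of $\sigma-\mu$ equals $N$ at $\alpha^*=2(N-1)/(K+1)$. Both $\lfloor\alpha^*\rfloor$ and $\lceil\alpha^*\rceil$ are allowed values of $\alpha$. Indeed, $N-1\geq K^2/2$ gives $\alpha^*>1$ and
\begin{align*}
L\lceil\alpha^*\rceil\leq\frac K2\cdot\frac{2(N-1)+K}{K+1}\leq N-1.
\end{align*}
For either value, the sum in~\eqref{eq:key} is at most $\delta$. Take the convex combination of the two inequalities in which $\alpha$ has mean $\alpha^*$. Its left side is $\kappa+N(\sigma-\mu)=M-N\mu$. Hence
\begin{align*}
M\geq N\mu+\frac{\theta R_t-\delta R}K.
\end{align*}
This inequality is affine in $(M,R)$, so it passes to all achievable pairs. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:exact}}
\noindent\underline{\emph{Converse}}

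We keep the notation of Lemma~\ref{lem:basic}, and use a recursion of the kind found in~\cite{Lu,Xu}. Let $V$ consist of all files except $W_2$, and put $z=\sigma+\kappa$. Then $H(Z_k\mid V)\leq z$, and so $H(W_2\mid Z_k,V)\geq1-z$. For $j\geq1$, let $X^{(j)}$ be the broadcast in which user $j$ demands file~2 and all others demand file~1.

By~\eqref{eq:law} and~\eqref{eq:dec}, $H(X^{(0)}\mid V)=H(X^{(1)}\mid V)\geq1-z$. For $1\leq j<K$, \eqref{eq:dec} and~\eqref{eq:b} give
\begin{align*}
H(X^{(j)}\mid X^{(0)},\ldots,X^{(j-1)},V)\geq H(W_2\mid Z_j,X^{(0)},\ldots,X^{(j-1)},V)\geq1-z-j\varepsilon.
\end{align*}
User $K$ demands file~1 in all these $K$ broadcasts. Hence
\begin{align*}
K(1-z)-\binom K2\varepsilon\leq H(X^{(0)},\ldots,X^{(K-1)}\mid V)\leq z+K\varepsilon.
\end{align*}
We have $z=1-R+\varepsilon+\kappa$ and $\kappa+N\varepsilon=M-N(1-R)$. It follows that
\begin{align}
R-\frac1{K+1}\leq\kappa+\frac{K+2}2\varepsilon\leq\max\left\{1,\frac{K+2}{2N}\right\}\big(M-N(1-R)\big).\label{eq:thr}
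\end{align}
Together with $M-N(1-R)\geq0$, this proves the converse in both parts. For $N=2$, inequality~\eqref{eq:thr} is~\cite[Lemma~2]{Lu}.

\noindent\underline{\emph{Achievability in part 1)}}

By memory sharing with $(N,0)$, it suffices to treat $R=1/(K+1)$. Let $F_0=K+1$. For each file $n$, draw an independent uniform basis $b_{n,0},\ldots,b_{n,K}$ of $\cW$. For this file, user $k$ stores the hyperplane spanned by $\{b_{n,j}:j\neq k\}$, in its reduced echelon basis. The server sends $\sum_nv_n(W_n)$ and the vectors
\begin{align*}
v_n=b_{n,0}+\sum_{k:\,d_k=n}b_{n,k}.
\end{align*}
The vector $v_n$ lies in user $k$'s hyperplane exactly when $n\neq d_k$, so he can decode.

Given a coalition $C$, replace $b_{n,0}$ by $b_{n,0}+\sum_{k\notin C,\,d_k=n}b_{n,k}$. The new basis is again uniform, and it defines the same hyperplanes for the members of $C$. In this basis, $v_n$ depends only on the demands of $C$. So the scheme is private against collusion.

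\noindent\underline{\emph{Achievability in part 2)}}

By memory sharing, it suffices to reach the right endpoint. We give a base scheme. Let $\cY$ have basis $x_1,\ldots,x_K,y_1,\ldots,y_{N-1}$, and let $\xi_k(y)$ be the $x_k$-coordinate of $y\in\cY$. Put $\cW=\cY^K\oplus\FF^{N-2}$, so that $F_0=(K+1)(N+K-2)$. Let $\cZ_k$ consist of the vectors whose $k$-th block is zero. Let $\cC_k=\{c_k\}$, where $c_k$ has $x_k$ in block $k$ and zeros elsewhere. Then $R=(N+K-1)/F_0$ and
\begin{align*}
M=N(1-R)+\frac1{F_0}=N(1-R)+R-\frac1{K+1}.
\end{align*}

Given $d$, put $u_n=\sum_{k:\,d_k=n}x_k$ for each demanded file $n$. For the other files, let the $u_n$ be distinct vectors among the $y_i$. The $k$-th block of $E_{n,d}\,y$ is defined as
\begin{align*}
y-\xi_k(y)u_n\quad\text{if }d_k=n,\qquad\qquad\xi_k(y)x_k\quad\text{if }d_k\neq n.
\end{align*}
Its last block is zero if $n$ is demanded. Otherwise, the last block lists the coordinates of $y$ along the $N-2$ vectors $y_i\neq u_n$. In both cases $\ker E_{n,d}=\langle u_n\rangle$.

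User $k$ takes the transmission for $y$, subtracts $\xi_k(y)$ times his key, and removes all cached terms. What remains involves only block $k$ of file $d_k$, with coefficient vector $y-\xi_k(y)(u_{d_k}+x_k)$. This map of $y$ fixes $\ker\xi_k$ pointwise and negates $\xi_k$. It is therefore invertible, and the user decodes.

To check~\eqref{eq:crit}, let $d_k=d'_k=m$, and let $u'_n$ be the vectors for $d'$. Each of the two families is linearly independent, and $\xi_k(u_n)=\xi_k(u'_n)=1_{\{n=m\}}$. Completing both to bases with vectors from $\ker\xi_k$ gives $g\in GL(\cY)$ with $gu_n=u'_n$ and $\xi_kg=\xi_k$. The maps $E_{n,d}$ and $E_{n,d'}g$ then have the same kernel.
\begin{itemize}
\item For $n\neq m$, both send $y$ to $\xi_k(y)c_k$ modulo $\cZ_k$. Lemma~\ref{lem:ext} gives $h_n$, and necessarily $h_nc_k\equiv c_k$.
\item For $n=m$, the preimage of $\cZ_k$ under either map is $\langle u_m\rangle$. Either image, together with $\cZ_k$, spans the hyperplane of vectors whose $k$-th block lies in $\ker\xi_k$. This hyperplane does not contain $c_k$, so Lemma~\ref{lem:ext} gives $h_m$ with $h_mc_k=c_k$.
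\end{itemize}
Lemma~\ref{lem:priv} completes the proof. \hfill$\blacksquare$

\section{Discussion and comparison}\label{sec:disc}
\begin{enumerate}
\item At a corner rate $0<R_t<1$, the virtual-user scheme of~\cite{Kamath} needs extra memory that grows linearly in $N$. The privacy key scheme needs $(K-t)/K$ extra files, and also resists collusion. Our scheme needs $(K-t)/(K(t+1))$. Table~\ref{tab} gives an instance.

\item Knowledge of the library changes the cost of privacy. If $\overline W$ is deleted from~\eqref{eq:priv}, the cut-set bound is achievable for $R\leq1/(K+\frac1{N-1})$~\cite{Xu}. By Theorem~\ref{thm:exact}, the two trade-offs therefore differ at large caches for all $N\geq3$ and $K\geq2$.

\item We have not determined the whole trade-off. Corollary~\ref{cor} covers the set $\cI$, and Theorem~\ref{thm:conv} has an error term that vanishes only as $N$ grows. The formula in the corollary does not extend to all $R<1$: for $1/(K+1)<R<1/K$ it would give zero, contradicting~\eqref{eq:thr}. For $R\geq1$ we prove only the upper bound in Theorem~\ref{thm:ach}.

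\item Our converses remain valid when users collude. For $K=2$, all our results therefore hold under the privacy condition of~\cite{YT}. For $K\geq3$, we have proved privacy against collusion only in part~1) of Theorem~\ref{thm:exact}. Whether collusion raises the cost above $R_t/K$ is open.
\end{enumerate}

\begin{table}[h]
\centering
\caption{Memory for rate $R_7=3/8$ with $N=10^4$ files and $K=10$ users}
\label{tab}
\begin{tabular}{|l|l|}
\hline
Scheme or bound & $M$\\
\hline
Virtual users~\cite{Kamath} & $\approx7272.7$\\
Privacy keys~\cite{YT} & $7000.3$\\
Theorem~\ref{thm:ach} & $7000.0375$\\
Any private code (Theorem~\ref{thm:conv}) & $\geq7000.0374$\\
Optimum without privacy~\cite{MN,YMA} & $7000$\\
\hline
\end{tabular}
\end{table}

\appendices
\section{Proof of Lemma~\ref{lem:ext}}\label{app}
The kernels agree, so $Ey\mapsto E'y$ is a well-defined isomorphism from $E\cY$ onto $E'\cY$. The preimages of $\cZ$ agree, so it maps $E\cY\cap\cZ$ onto $E'\cY\cap\cZ$. Extend this restriction to an automorphism of $\cZ$. The two maps agree on $E\cY\cap\cZ$, and hence define a linear map from $E\cY+\cZ$ onto $E'\cY+\cZ$. These spaces have the same dimension, so the map is an isomorphism. Any isomorphism between complements of the two spaces extends it to the required $h$. \hfill$\blacksquare$

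\end{document}
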